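# A Direct Proof of Optimality of the Luenberger Observer for P-Time Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-time event graphs (P-TEGs) describe synchronized events whose separations must lie in prescribed time windows. Tirpák, Zorzenon and Raisch determined the greatest matrix for which their Luenberger observer never overestimates a firing time. They assume that the P-TEG admits a consistent trajectory and that every internal transition has its own unobservable input. Under the same assumptions, we prove their result in two short paragraphs, without residuation theory. One matrix inequality shows that their observer matrix never overestimates, and delaying a single firing shows that none of its entries can be increased. The same matrix remains optimal if overestimation is forbidden only on consistent trajectories.

## 1. Introduction

In many production processes, a part must stay at each stage for a time bounded from below and from above. P-time event graphs (Khansa et al., 1996) model such processes. When only some events are measured and unknown delays may occur, one wants lower bounds on the times of the other events that are as tight as possible.

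Tirpák et al. (2026) obtain such bounds from a Luenberger observer. They collect the timing constraints in an infinite max-plus matrix $M$ and describe the sensors by a matrix $C$. Their main result (Sections 4.2–4.3, ending in Eq. (25)) is that the greatest observer matrix that never causes overestimation is

$$L_{opt}=M^*C^T.$$

It concerns P-TEGs that admit a consistent trajectory and in which each internal transition can be delayed by its own unobservable input.

Their proof, the only earlier one we know, has four stages:

1. The estimate is expanded, by Kleene star identities, as a function of the inputs.
2. A splitting proposition turns the requirement on the estimate into three matrix inequalities.
3. These inequalities are solved using the residuation lemmas of Hardouin et al. (2010).
4. The resulting infimum of three residuals is evaluated block by block, with the help of a proposition from Zorzenon (2025).

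In this paper, we avoid computing the response of a general observer. Whatever the observer matrix $L$, the estimate is at least $Ly$, where $y$ is the output. This bound alone rules out every $L\not\le M^*C^T$ once a measured firing is delayed long enough. For every other $L$, the observer's feedback is absorbed by $M^*$. The argument needs only monotonicity and the basic properties of the star listed in Section 2.

### 1.1 Related work

The max-plus Luenberger observer is due to Hardouin et al. (2010), who treat timed event graphs. Their Corollary 1 shows that the optimal observer reproduces the measured output, a property we meet again in Proposition 5.

The model, the matrix $M$ and Theorem 2 below belong to Tirpák et al. (2026). Some ingredients of our proof also occur in their paper. They use a single large input in Proposition 8, add a multiple of a column of $M^*$ to a trajectory in Proposition 6, and use $C^TC\le E$ in Eq. (25). Our contribution is to apply these ingredients directly to the observer, so that the four stages above are no longer needed.

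The underlying principle is classical: in a solvable system of difference constraints, optimal path weights are the tightest implied bounds. See Dechter et al. (1991) for finite systems. Zorzenon and Raisch (2025) construct solutions of infinite systems from columns of the Kleene star.

**Notation.** We write $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$ and $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. A matrix $X$ has transpose $X^T$ and $j$-th column $X_{\cdot j}$. Vectors and matrices are compared entrywise.

## 2. Algebraic preliminaries

The material in this section is standard; see Baccelli et al. (1992, Chapter 4).

On $\overline{\mathbb R}$, let $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, where $\varepsilon=-\infty$ is absorbing for $\otimes$. For matrices with countable index sets, put

$$(X\oplus Y)_{ij}=X_{ij}\oplus Y_{ij},\qquad (XY)_{ij}=\sup_l\,(X_{il}\otimes Y_{lj}).$$

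Both operations are associative and order preserving, and products distribute over arbitrary suprema. The identity matrix $E$ has $0$ on the diagonal and $\varepsilon$ elsewhere. For a scalar $\lambda$, the vector $\lambda\otimes z$ is obtained by adding $\lambda$ to each entry of $z$.

The Kleene star $X^*=E\oplus X\oplus X^2\oplus\cdots$ is order preserving in $X$. It follows directly from the definition that

$$X^*\ge E\oplus X,\qquad X^*X^*=(X^*)^*=X^*,\qquad Xz\le z\iff X^*z=z. \tag{1}$$

The least solution of $z=Xz\oplus b$ is $X^*b$ (Baccelli et al., 1992, Theorem 4.75).

## 3. P-time event graphs

This section sets out the model of Tirpák et al. (2026).

### 3.1 Definition and model assumptions

A P-TEG is a finite Petri net in which each place has one upstream transition, one downstream transition and a time window $[\tau^-,\tau^+]\cap\mathbb R$. Here $\tau^-$ and $\tau^+$ are nonnegative, and $\tau^+$ may be infinite. The time that a token spends in a place must belong to the window of that place.

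There are $n_x$ internal transitions $x_a$ and $n_y$ output transitions $y_a$, all of which fire as early as possible. There are also observable inputs $u_a$ and unobservable inputs $w_a$. Inputs have no upstream places, and outputs have no downstream places. The assumptions are as follows.

- **A1.** No place initially holds more than one token.
- **A2.** Each input or output transition is attached to a single place. This place is initially empty, has window $[0,+\infty)$, and links it to an internal transition.
- **A3.** The initial tokens arrive at time $0$.
- **A4.** Each internal transition $x_a$ is fed by exactly one unobservable input, $w_a$.

### 3.2 Dynamics and infinite vector representation

Let $x_a(k)$ be the time of the $k$-th firing of $x_a$, with $x_a(0)=0$. Define $u(k)$, $w(k)$ and $y(k)$ likewise for $k\ge1$. These real, nondecreasing sequences are called *daters*.

We regard $x$ as one vector indexed by $I=\{1,\dots,n_x\}\times\mathbb N_0$, and $y$ as one indexed by $H=\{1,\dots,n_y\}\times\mathbb N$. The inputs are treated in the same way. By A4, $w$ is indexed by $I_+=\{(a,k)\in I: k\ge1\}$.

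A place from $x_b$ to $x_a$ with $\mu\in\{0,1\}$ initial tokens gives the entries $(A_\mu)_{ab}=\tau^-$ and $(U_\mu)_{ba}=-\tau^+$. Parallel places are combined by $\oplus$, and all other entries are $\varepsilon$. The matrices $B_0$ and $C_0$ have entry $0$ for each link from an observable input and to an output, respectively, and $\varepsilon$ elsewhere. Define infinite matrices by setting, for $k\ge1$,

$$
\begin{aligned}
(Ax)(k)&=A_0x(k)\oplus A_1x(k-1),\\
(Ux)(k)&=x(k-1)\oplus U_0x(k)\oplus U_1x(k+1),\\
(Bu)(k)&=B_0u(k),\qquad (Rw)(k)=w(k),\qquad (Cx)(k)=C_0x(k).
\end{aligned}
$$

At $k=0$, put $(Ux)(0)=U_1x(1)$, and let the entries of $Ax$, $Bu$ and $Rw$ be $\varepsilon$. Let $x_0$ be the vector whose entries are $0$ for $k=0$ and $\varepsilon$ for $k\ge1$.

The earliest firing rule makes $x$ the least solution of $x=x_0\oplus Ax\oplus Bu\oplus Rw$. The inequality $Ux\le x$ says that $x$ is nondecreasing and respects the upper bounds.

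**Definition 1.** A *consistent trajectory* is a triple $(u,w,x)$ of daters such that

$$x=A^*(x_0\oplus Bu\oplus Rw),\qquad Ux\le x.$$

Its output is $y=Cx$.

By A2, row $h$ of $C$ has a single entry $0$, in some column $\sigma(h)\in I_+$, and is $\varepsilon$ elsewhere. Therefore

$$(Cx)_h=x_{\sigma(h)},\qquad (XC^T)_{ih}=X_{i\sigma(h)},\qquad C^TC\le E. \tag{2}$$

### 3.3 The state matrix

Put

$$M=x_0x_0^T\oplus A\oplus U.$$

Consider a consistent trajectory, and let $v=x_0\oplus Bu\oplus Rw$. The vectors $v$, $Ax$, $Ux$ and $x_0x_0^Tx=x_0$ are all at most $x$. Hence $M^*x=x$ by (1), and $x=A^*v\le M^*v\le M^*x=x$. Every consistent trajectory thus satisfies

$$x=M^*(x_0\oplus Bu\oplus Rw),\qquad y=Cx. \tag{3}$$

Moreover, $M^*x=x$ gives $(M^*)_{ij}\le x_i-x_j$. So if a consistent trajectory exists, no entry of $M^*$ is $+\infty$.

## 4. Observer design

### 4.1 Problem description

Given an observer matrix $L\in\mathbb R_{\max}^{I\times H}$, the estimate $\hat x$ is the least solution of $\hat x=x_0\oplus M\hat x\oplus Bu\oplus L(y\oplus C\hat x)$, namely

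$$\hat x=(M\oplus LC)^*(x_0\oplus Bu\oplus Ly). \tag{4}$$

Call $L$ *safe* if $\hat x\le x$ for all real vectors $u$ and $w$, with $x$ and $y$ given by (3). As in Tirpák et al. (2026, Eq. (18)), $L_{opt}$ is the supremum of the safe matrices. Since (4) is order preserving in $L$, a greatest safe matrix gives the greatest estimate among all safe matrices.

Section 4.2 solves this problem. Section 4.3 shows that the answer is the same when only consistent trajectories are considered.

### 4.2 Delaying one firing

**Theorem 2** (Tirpák et al., 2026). *Suppose that the P-TEG satisfies A1–A4 and admits a consistent trajectory. Then $L$ is safe if and only if $L\le M^*C^T$. In particular, $L_{opt}=M^*C^T$ is safe, and its estimate is*

$$\hat x=M^*x_0\oplus M^*Bu\oplus M^*C^Ty. \tag{5}$$

**Proof.** Let $L\le M^*C^T$. By (2), $LC\le M^*$. Thus $M\le M\oplus LC\le M^*$, so $(M\oplus LC)^*=M^*$ and (4) becomes

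$$\hat x=M^*(x_0\oplus Bu\oplus Ly).$$

For $L=M^*C^T$, this is (5). By (3), we have $x_0\oplus Bu\le x$ and $Ly=LCx\le M^*x=x$. Hence $\hat x\le M^*x=x$, and $L$ is safe.

Conversely, let $L\not\le M^*C^T$. By (2), there are $i$ and $h$ such that $L_{ih}>(M^*)_{ij}$, where $j=\sigma(h)$. Take a consistent trajectory $(\bar u,\bar w,\bar x)$ and a real $\lambda\ge\bar w_j$ with $L_{ih}+\lambda>\bar x_i$. Raise the single entry $\bar w_j$ to $\lambda$, leaving all other inputs unchanged. By (3), the new state is

$$x=\bar x\oplus\lambda\otimes(M^*)_{\cdot j}, \tag{6}$$

so $y_h=x_j\ge\lambda$. Since (4) implies $\hat x\ge Ly$,

$$\hat x_i\ \ge\ L_{ih}+x_j\ \ge\ L_{ih}+\lambda\ >\ \max\{\bar x_i,\ (M^*)_{ij}+\lambda\}\ =\ x_i. \tag{7}$$

Thus $L$ is not safe. ∎

This completes the proof of the main result. Nothing below is needed for it.

**Remark 3.** The first half of the proof allows $u$ and $w$ to have entries in $\overline{\mathbb R}$, so the theorem also holds when safety is required for all such inputs. The second half uses A4 only to delay a measured firing. It is therefore enough that each internal transition feeding an output be fed by an unobservable input, with $R$ then defined in the same way as $B$.

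**Remark 4.** The intermediate Propositions 9 and 10 of Tirpák et al. (2026) also have short direct proofs, which use A4 but not consistency.

Their Proposition 10 states that $M^*$ is the greatest $J$ with $JM^*X\le M^*X$ for all $X\in\{x_0,B,R\}$. Clearly $J=M^*$ is a solution. The matrix $P=x_0x_0^T\oplus RR^T$ satisfies $E\le P\le M^*$, so every solution obeys

$$J\le JM^*P\le M^*P\le M^*.$$

Given this, their Proposition 9 states that $L\le M^*C^T$ is equivalent to

$$M^*(LCM^*)^*x_0\le M^*x_0,\quad M^*(LCM^*)^*B\le M^*B,\quad M^*(LCM^*)^+R\le M^*R,$$

where $X^+=XX^*$. If $L\le M^*C^T$, then $LCM^*\le M^*$, and all three inequalities follow from (1). Conversely, the third implies $LCR\le M^*R$, whose entry $(i,\sigma(h))$ gives $L_{ih}\le(M^*)_{i\sigma(h)}$.

### 4.3 Restricting to consistent trajectories

The delayed input in the proof is allowed by the definition of safety, but it need not produce a consistent trajectory. One might therefore hope for a better estimate if $\hat x\le x$ is required only on consistent trajectories. The next proposition excludes this, even for estimators that are not of Luenberger type.

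**Proposition 5.** *Under the hypotheses of Theorem 2, the following hold.*

*(a) A matrix $L$ gives $\hat x\le x$ on all consistent trajectories if and only if $L\le M^*C^T$.*

*(b) On any consistent trajectory, the estimate (5) is itself the state of a consistent trajectory with the same $u$ and $y$. Consequently, any map $F$ with $F(u,y)\le x$ on all consistent trajectories satisfies $F(u,y)\le\hat x$ on them.*

**Proof.** Both parts use the following observation.

> If $z$ is real, $Mz\le z$, $z(0)=0$, and $u$ is a dater with $Bu\le z$, then $(u,R^Tz,z)$ is a consistent trajectory.

Indeed, $Uz\le z$, so $z$ and $R^Tz$ are nondecreasing. Also $x_0\oplus Bu\oplus RR^Tz=z$, and $A^*z=z$ by (1).

(a) Sufficiency follows from Theorem 2 and (3). For necessity, let $L\not\le M^*C^T$, and take $i,h,j,x$ as in (6) and (7). The vector $x$ is real because $M^*$ has no entry $+\infty$, and it satisfies $Mx\le x$. In particular, $x_0x_0^Tx\le x$, so all entries of $x(0)$ have a common value $c$.

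Put $z=(-c)\otimes x$ and $u=B^Tz$. Each observable input then fires together with the transition it feeds, so $u$ is a dater and $Bu\le z$. By the observation, $z$ is the state of a consistent trajectory. Entry $i$ of its estimate is at least $L_{ih}+z_j$, which exceeds $z_i$ by (7).

(b) Let $z$ be the estimate (5). Then $Mz\le z$ and $x_0\oplus Bu\le z\le x$. Thus $z(0)=0$ and $z$ is nondecreasing, so $0\le z\le x$ and $z$ is real. The observation applies with the given $u$. The output is unchanged, since

$$y\le CC^Ty\le Cz\le Cx=y.$$

Applying the hypothesis on $F$ to this trajectory gives $F(u,y)\le z$. ∎

### 4.4 Online estimation

At time $t$, let $u^t$ and $y^t$ be obtained from $u$ and $y$ by replacing every entry greater than $t$ with $\varepsilon$. The passage from (4) to (5) did not use $y=Cx$, so it applies to these truncated records. The online estimate is therefore

$$\hat x^t=M^*(x_0\oplus Bu^t\oplus C^Ty^t)\le\hat x\le x.$$

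By monotonicity, no safe matrix gives a larger value in any entry when $u^t$ and $y^t$ are substituted into (4). The stronger optimality in Proposition 5(b) is claimed only for complete records.

**Example 6.** The P-TEG in Figure 1 of Tirpák et al. (2026) has output $y_1(k)=x_3(k)$. For $k\ge1$, its internal places impose

$$
\begin{gathered}
2\le x_1(k)-x_1(k-1)\le10,\qquad 0\le x_2(k)-x_1(k)\le5,\\
x_3(k)=x_2(k),\qquad x_3(k)\ge x_1(k)+1.
\end{gathered}
$$

Let $i=(1,2)$ and $j=(3,4)$. The chain

$$x_1(2)\ge x_1(3)-10\ge x_1(4)-20\ge x_2(4)-25\ge x_3(4)-25$$

shows that $(M^*)_{ij}\ge-25$. Equality holds because a consistent trajectory with $x_1(k)=10k$ and $x_2(k)=x_3(k)=10k+5$ for $k\ge1$ makes every step tight.

The optimal weight from $y_1(4)$ to the estimate of $x_1(2)$ is thus $-25$, and any larger weight overestimates on this trajectory. A measurement $y_1(4)=31$ contributes the bound $x_1(2)\ge6$, which is the estimate that Tirpák et al. report at time $31$.
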